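# Low rank multivariate regression: the Gaussian minimal penalty is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank selection in multivariate regression when both the variance and the distribution of the noise are unknown. For Gaussian errors, Giraud proved an oracle inequality for every penalty that exceeds a minimal one by a factor $K>1$. We prove that the same penalties work, for every $K>1$ and every design, when the rows of the noise are isotropic martingale differences satisfying a fourth moment condition. The leading constant of our bound is $C/(K-1)$ with $C$ universal, and this order is optimal even for Gaussian errors. The distribution of the noise enters only through an additive term which does not depend on the rank. For i.i.d. errors, a bound of this form holds if and only if the tails of the errors are $O(x^{-4})$.

## 1. Introduction

We revisit the rank selection procedure of Giraud [9] for the multivariate regression model
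$$Y=XA+\sigma E. \tag{1}$$
The response $Y$ and the noise $E$ are $m\times n$ matrices, and the design $X$ is a deterministic $m\times p$ matrix of rank $q\ge1$. Both $A$ and $\sigma>0$ are unknown.

Let $\widehat A_r$ be a least squares estimator among the matrices of rank at most $r$. When $\sigma$ is known, Bunea, She and Wegkamp [5] choose $r$ by minimizing
$$\mathrm{Crit}_{\sigma^2}(r)=\|Y-X\widehat A_r\|^2+\mathrm{pen}_{\sigma^2}(r)\,\sigma^2. \tag{2}$$
In high dimension one often has $q=m$, which leaves no residual from which to estimate $\sigma$. Giraud therefore minimizes, over $1\le r\le r_{\max}$, the criterion
$$\mathrm{Crit}'(r)=\|Y-X\widehat A_r\|^2\Big(1+\frac{\mathrm{pen}'(r)}{nm}\Big). \tag{3}$$
Let $S_r$ be the expected Ky-Fan $(2,r)$-norm of a $q\times n$ standard Gaussian matrix. When $KS_r^2<nm$, set
$$\mathrm{pen}'_K(r)=\frac{KS_r^2}{1-KS_r^2/(nm)}.$$
The main result of [9], its Theorem 2, assumes that $E$ is standard Gaussian and that $\mathrm{pen}'\ge \mathrm{pen}'_{Knm/(nm-1)}$ for some $K>1$. It states that the selected estimator $\widehat A=\widehat A_{\hat r}$ satisfies
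$$\mathbb E\|X\widehat A-XA\|^2\le c(K)\min_{1\le r\le r_{\max}}\Big\{\mathbb E\|X\widehat A_r-XA\|^2\Big(1+\frac{\mathrm{pen}'(r)}{nm}\Big)+(\mathrm{pen}'(r)+1)\sigma^2\Big\}. \tag{4}$$
The constant is not specified, and the proof produces one of order at least $(K-1)^{-2}$. An extension to sub-Gaussian errors is sketched in [9, Section 5.2], but its penalty depends on the law of the errors.

Our main result, Theorem 3, weakens the hypothesis of (4) and strengthens its conclusion, without changing the procedure.

* The Gaussian penalties remain valid for every $K>1$ under a fourth moment condition, which allows dependence both across observations and across responses. The threshold $K=1$ remains minimal for all these noises.
* The leading constant is $C/(K-1)$, whatever the noise. In particular, for Gaussian errors the best constant in (4) is exactly of order $1/(K-1)$ as $K\downarrow1$.
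* The price of non-Gaussianity is an additive term, whose linear dependence on the fourth moment cannot be improved by any estimator.

We also characterize the i.i.d. noises for which such a bound holds (Theorem 4).

The closest later work is that of Bing and Wegkamp [2]. They study the criterion $\|Y-X\widehat A_r\|^2/(nm-\lambda r)$, which is of the form (3), and an iterative refinement of it. For i.i.d. errors with four moments, they prove asymptotic rank recovery in special regimes, for instance when $q/m\to1$ and $\lambda>2(\sqrt n+\sqrt q)^2$. They point out that the obstacle for general designs is the dependence between the entries of the projected noise $PE$. Theorem 3 gives a finite-sample risk bound for their criterion, for every design and every $\lambda>(\sqrt n+\sqrt q)^2$.

Section 2 compares the Ky-Fan norms of $PE$ with the Gaussian ones. Section 3 treats known variance as a benchmark, and Section 4 contains the main result and its optimality. Section 5 discusses the moment condition. All proofs are in Section 6.

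### What is new here?

To work with every $K>1$, one needs all the Ky-Fan norms of $PE$ at once, with their exact leading constants and with an error of order $n+q$ on their squares. The random matrix results known to us do not provide this.

Vershynin [14] bounds $\mathbb E\sigma_1(PE)$ up to a constant factor, for independent entries with $4+\varepsilon$ moments. Chafaï and Tikhomirov [6] find the sharp limit of the largest singular value for independent isotropic vectors. The sharp bounds of Brailovskaya and van Handel [4] require independent summands of small norm. Universality theorems under concentration of quadratic forms [1, 15] concern the limiting spectral distribution, which corresponds to an error $o(nq)$.

Theorem 1 supplies the required estimate. Its proof uses several known ideas: Lindeberg's replacement method (see [7, 15] for random matrices), Krein's spectral shift formula, the passage from resolvents to smooth functions as in [10], and the comparison of Haar and Gaussian matrices as in [13]. The main new step is Lemma 1, by which the cost of replacing a row is proportional to its leverage.

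### Notations

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, completed by zeros, and $\|M\|$ for its Hilbert–Schmidt norm. We set $\|M\|_{(2,r)}^2=\sum_{k\le r}\sigma_k^2(M)$, and $M_r$ is the singular value decomposition of $M$ truncated at rank $r$.

The orthogonal projector onto the range of $X$ is $P$, and $G$ is a $q\times n$ standard Gaussian matrix. We put
$$N=\max(n,q),\qquad d=\min(n,q),\qquad b_r=\|XA-(XA)_r\|,$$
and we always take $r_{\max}\le d$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

## 2. Some facts on $S_r$ and on the Ky-Fan norms of $PE$

### 2.1. Elementary bounds

We have $X\widehat A_r=(PY)_r$ by [9, Lemma 2]. For $1\le r\le d$, the quantity $S_r=\mathbb E\|G\|_{(2,r)}$ satisfies
$$rN/2\le S_r^2\le\min(4rN,nq),\qquad S_r^2\le\mathbb E\|G\|_{(2,r)}^2\le S_r^2+1. \tag{5}$$
Indeed, $\|G\|_{(2,r)}$ dominates the norm of any $r$ rows or columns of $G$, and $(\mathbb E\chi_j)^2\ge j/2$. The upper bounds follow from $\mathbb E\sigma_1(G)\le\sqrt n+\sqrt q$ (see [8]), from $\mathbb E\|G\|^2=nq$ and from the Gaussian Poincaré inequality.

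### 2.2. The assumption on the noise

Let $e_1,\dots,e_m\in\mathbb R^n$ be the rows of $E$, let $\mathcal F_i$ be the $\sigma$-field generated by $e_1,\dots,e_i$, and let $\kappa\ge2$.

**Assumption $(\mathrm M_\kappa)$.** For each $i$, conditionally on $\mathcal F_{i-1}$, the vector $x=e_i$ satisfies
$$\mathbb Ex=0,\qquad \mathbb Exx^*=I_n,\qquad \mathrm{Var}(x^*Hx)\le\kappa\|H\|^2\quad\text{for all real symmetric }H. \tag{6}$$

Gaussian errors satisfy $(\mathrm M_2)$. Independent standardized entries with fourth moments at most $\mu_4$ satisfy the assumption with $\kappa=\max(2,\mu_4-1)$, and four-wise independence within each row is enough for this. Independent centered isotropic rows with Poincaré constant $C_P$ satisfy it with $\kappa=4C_P$. In all these examples the law of a row may also be chosen as a function of the previous rows.

### 2.3. Comparison with the Gaussian case

For a deterministic matrix $B$ with $PB=B$ and for $\delta\ge0$, set
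$$\Xi_\delta(B)=\max_{1\le k\le d}\Big(\|B+PE\|_{(2,k)}^2-(1+\delta)S_k^2\Big)_+ .$$

**Theorem 1.** *Under $(\mathrm M_\kappa)$, for every $0<\delta\le1$,*
$$\mathbb E\,\Xi_\delta(B)\le4\|B\|^2+C\,\frac{n+\kappa q}{\delta}, \tag{7}$$
$$\mathbb E\max_{1\le k\le d}\Big((1-\delta)S_k^2-\|PE\|_{(2,k)}^2\Big)_+\le C\,\frac{n+\kappa q}{\delta}. \tag{8}$$
*For Gaussian errors, $\mathbb E\,\Xi_0(B)\le3\|B\|^2+C\sqrt{nq}$.*

The coefficient of $\|B\|^2$ in (7) does not depend on $\delta$, whereas the triangle inequality would give a coefficient of order $1/\delta$. This is what leads to the optimal dependence on $K$ below.

## 3. The case of known variance

**Theorem 2.** *Assume $(\mathrm M_\kappa)$, and let $\mathrm{pen}_{\sigma^2}(r)\ge KS_r^2$ for all $r$, with $1<K\le2$. If $\hat r$ minimizes (2) over $\{1,\dots,d\}$, then*
$$\mathbb E\|X\widehat A-XA\|^2\le\frac C{K-1}\min_{1\le r\le d}\big\{b_r^2+\mathrm{pen}_{\sigma^2}(r)\sigma^2\big\}+\frac{C(n+\kappa q)}{(K-1)^2}\,\sigma^2 .$$
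*For Gaussian errors, the last term can be removed.*

Here and in Theorem 3, the restriction $K\le2$ costs nothing, since a penalty admissible for a larger $K$ is admissible for $K=2$.

## 4. The case of unknown variance

We come to the main result. Set
$$\mathcal B_r=b_r^2\Big(1+\frac{\mathrm{pen}'(r)}{nm}\Big)+\mathrm{pen}'(r)\,\sigma^2 .$$

**Theorem 3.** *Assume $(\mathrm M_\kappa)$, and assume that for some $1<K\le2$,*
$$KS_{r_{\max}}^2<nm\qquad\text{and}\qquad\mathrm{pen}'(r)\ge\mathrm{pen}'_K(r)\quad\text{for }1\le r\le r_{\max}. \tag{9}$$
*If $\hat r$ minimizes (3) over $\{1,\dots,r_{\max}\}$, then*
$$\mathbb E\|X\widehat A-XA\|^2\le\frac C{K-1}\min_{1\le r\le r_{\max}}\mathcal B_r+\frac{C(n+\kappa q)}{(K-1)^2}\,\sigma^2 . \tag{10}$$
*For Gaussian errors, the last term can be removed.*

Condition (9) is implied by the conditions of [9]. Moreover, $b_r\le\|X\widehat A_r-XA\|$, and $n+\kappa q\le3\kappa\,\mathrm{pen}'(r)$ by (5). Hence (4) holds under $(\mathrm M_\kappa)$ with $c(K)=C\kappa/(K-1)^2$, and for Gaussian errors with $c(K)=C/(K-1)$.

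When $KS_{r_{\max}}^2$ stays away from $nm$, the penalty can be removed from the right-hand side.

**Corollary 1.** *In Theorem 3, take $\mathrm{pen}'=\mathrm{pen}'_K$ and assume that $KS_{r_{\max}}^2\le\alpha nm$ with $\alpha<1$. Let $\mathcal R^*=\min_{1\le r\le r_{\max}}\mathbb E\|X\widehat A_r-XA\|^2$. Then*
$$\mathbb E\|X\widehat A-XA\|^2\le\frac{C}{(1-\alpha)(K-1)}\Big(\mathcal R^*+\frac{n+\kappa q}{K-1}\,\sigma^2\Big).$$
*The ratio $\mathbb E\|X\widehat A-XA\|^2/\mathcal R^*$ is at most $C\kappa^2(1-\alpha)^{-1}(K-1)^{-2}$. For Gaussian errors it is at most $C(1-\alpha)^{-1}(K-1)^{-1}$.*

The next result extends [9, Proposition 2] to non-Gaussian noise, with a weaker probability bound. It shows that the threshold $K=1$ is minimal in the sense of Birgé and Massart [3] throughout the class $(\mathrm M_\kappa)$.

**Proposition 1.** *Assume $(\mathrm M_\kappa)$, $A=0$ and $\mathrm{pen}'=\mathrm{pen}'_K$ with $0<K<1$. Then*
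$$\mathbb P\big(\hat r\le r_{\max}/16\big)\le\frac{C\kappa}{(1-K)^2\,r_{\max}} .$$

Above the threshold, the factor $1/(K-1)$ cannot be reduced.

**Proposition 2.** *There is a universal $c>0$ with the following property. Assume that the errors are Gaussian, that $1<K\le1+c$ and that $\mathrm{pen}'=\mathrm{pen}'_K$. For every design with $m\ge4q$ and $r_{\max}=d\ge1/(K-1)$, there exists $A$ such that*
$$\mathbb E\|X\widehat A-XA\|^2\ge\frac{c}{K-1}\big(\|XA\|^2+N\sigma^2\big).$$

In this setting Corollary 1 applies with $\alpha=1/2$. The choice $r=1$ shows that $\mathcal R^*$ and the minima in (4) and (10) are all at most $C(\|XA\|^2+N\sigma^2)$. So the order $1/(K-1)$ is optimal in all three Gaussian bounds.

## 5. Comments and extensions

### 5.1. The exact condition for i.i.d. errors

**Theorem 4.** *Let the entries of $E$ be i.i.d. with a centered law $\mu$ of variance one, and fix $1<K\le2$. The following statements are equivalent.*

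*(a) There is a finite constant $c(K,\mu)$ such that*
$$\mathbb E\|X\widehat A-XA\|^2\le c(K,\mu)\min_{1\le r\le r_{\max}}\mathcal B_r$$
*for all dimensions, all $X$, $A$, $\sigma$, and all $r_{\max}$ and $\mathrm{pen}'$ satisfying (9).*

*(b) $\sup_{x>0}x^4\,\mathbb P(|E_{11}|>x)<\infty$.*

*Under (b), inequality (10) holds with a universal $C$ in the first term and with the last term replaced by $C(K,\mu)N\sigma^2$.*

For example, Student errors are admissible exactly when they have at least four degrees of freedom. With four degrees of freedom the fourth moment is infinite.

### 5.2. No estimator avoids the additive term

**Proposition 3.** *Let $X=I_n$, let $C_0\ge1$, and let $r_0$ be an integer with $2\le r_0\le n$. Let $\widetilde A=\widetilde A(Y)$ be any estimator such that, for Gaussian errors and $\sigma=1$,*
$$\mathbb E\|\widetilde A-A\|^2\le C_0\,n\,\mathrm{rank}(A)\qquad\text{whenever }1\le\mathrm{rank}(A)\le r_0 .$$
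*For every $1\le\lambda\le r_0/2$, there exist $\sigma>0$ and i.i.d. symmetric errors of variance one such that*
$$\mathbb E|E_{11}|^s\le C\big(1+C_0^2\lambda\,n^{s/2-2}\big)\qquad\text{for }2\le s\le4,$$
*and such that $\mathbb E\|\widetilde A-A\|^2\ge\lambda n\sigma^2/10$ when $A=0$.*

Taking $s=4$, these errors satisfy $(\mathrm M_\kappa)$ with $\kappa=CC_0^2\lambda$. An estimator that attains the Gaussian rate must therefore pay a term of order $\kappa q\sigma^2$, as in (10).

For $s<4$, the choice $\lambda=\min(n^{2-s/2},r_0/2)$ keeps the $s$-th moment bounded, while $\lambda\to\infty$ as $r_0\to\infty$. Hence no estimator attains the Gaussian rate uniformly under a bound on a moment of order less than four.

We do not know whether the factor $(K-1)^{-2}$ in the additive term of (10) can be lowered to $(K-1)^{-1}$.

### 5.3. Principal component analysis

When $X=I_m$, the estimator $\widehat A_r$ keeps $r$ principal components of $Y$. Corollary 1 applies whenever $r_{\max}\le\alpha nm/(K(\sqrt n+\sqrt m)^2)$. A penalty tabulated once from Gaussian matrices then selects the number of components as well as the oracle does, up to a constant factor, for every noise satisfying $(\mathrm M_\kappa)$.

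## 6. Proofs of the main results

Write $P=UU^*$, where the $m\times q$ matrix $U$ has orthonormal columns. Let $u_i\in\mathbb R^q$ be the rows of $U$. The leverages $h_i=\|u_i\|^2=P_{ii}$ satisfy $h_i\le1$ and $\sum_ih_i=q$. By scaling we take $\sigma=1$, except in the proof of Proposition 3.

### 6.1. Replacing one row

Fix a smooth probability density $\rho$ on $\mathbb R$ supported in $[0,1]$. For $0<\eta\le N$ and $0\le t\le6N$, put $\rho_\eta(s)=\rho(s/\eta)/\eta$ and
$$\psi_t(\lambda)=\int(t+s-\lambda)_+\,\rho_\eta(s)\,ds .$$

**Lemma 1.** *Let $W$ be a positive semidefinite $n\times n$ matrix, let $a\in\mathbb R^n$ and $h>0$, and set*
$$\phi(x)=\mathrm{Tr}\,\psi_t(W+yy^*),\qquad y=a+\sqrt h\,x .$$
*There is a number $\bar\phi$, not depending on the law of $x$, such that every random vector $x$ satisfying (6) obeys*
$$|\mathbb E\phi(x)-\bar\phi|\le C\kappa hN/\eta,\qquad\mathbb E(\phi(x)-\bar\phi)^2\le C\kappa hN^2/\eta .$$

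**Proof.** *Step 1: the logarithm of a quadratic form.* Let $v=\mathrm{Im}\,z>0$ and $R=(W-z)^{-1}$. Set
$$Q=1+y^*Ry,\qquad Q_0=\mathbb EQ=1+a^*Ra+h\,\mathrm{Tr}R .$$
We have $\mathrm{Im}\,Q\ge0$ and $\mathrm{Im}\,Q_0=v(\|Ra\|^2+h\|R\|^2)>0$. Also
$$Q-Q_0=2\sqrt h\,x^*Ra+h(x^*Rx-\mathrm{Tr}R).$$
Applying (6) to the real and imaginary parts of $R$, and using Cauchy–Schwarz with $4+\kappa\le3\kappa$, we get
$$\mathbb E|Q-Q_0|^2\le\big(2\sqrt h\,\|Ra\|+\sqrt\kappa\,h\|R\|\big)^2\le3\kappa h\,\mathrm{Im}\,Q_0/v . \tag{11}$$

For $0\le\theta\le1$, let $Q_\theta=(1-\theta)Q_0+\theta Q$. Since $\mathrm{Im}(z/(w-z))\ge0$ for $w\ge0$, we have $\mathrm{Im}(zQ)\ge v$. The same then holds for $Q_0$ and $Q_\theta$, so $|Q_\theta|\ge v/|z|$. We also have $|Q_\theta|\ge(1-\theta)\,\mathrm{Im}\,Q_0$. Multiplying these two bounds gives
$$|Q_\theta|^2\ge(1-\theta)\,v\,\mathrm{Im}\,Q_0/|z| . \tag{12}$$
With the principal branch of the logarithm,
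$$\log Q-\log Q_0=(Q-Q_0)\int_0^1\frac{d\theta}{Q_\theta}=\frac{Q-Q_0}{Q_0}-(Q-Q_0)^2\int_0^1\frac{1-\theta}{Q_\theta^2}\,d\theta .$$
We use the second expression for the mean and the first for the second moment. The factor $\mathrm{Im}\,Q_0$ cancels between (11) and (12), and we obtain
$$|\mathbb E\log Q-\log Q_0|\le3\kappa h\,\frac{|z|}{v^2},\qquad\mathbb E|\log Q-\log Q_0|^2\le12\kappa h\,\frac{|z|}{v^2}. \tag{13}$$

*Step 2: an integral representation.* Let $\chi=\mathbf 1_{[-\eta,t]}*\rho_\eta$, so that $\chi=-\psi_t'$ on $[0,\infty)$. We construct a complex measure $\omega$ on $\{\mathrm{Im}\,z>0,\ |z|\le8N\}$ such that
$$\int\chi(\lambda)F(\lambda)\,d\lambda=\int F\,d\omega,\qquad\int d|\omega|\le CN,\qquad\int\frac{d|\omega|}{(\mathrm{Im}\,z)^2}\le\frac C\eta . \tag{14}$$
The identity is to hold for every $F$ analytic near the closed upper half-plane.

Its left-hand side is the $\rho_\eta$-average over $s$ of $\int_{s-\eta}^{s+t}F$. Replace this segment by the three other sides of the rectangle of height $N$ above it. The parts of the contour at height at least $\eta$ define a measure that satisfies both bounds in (14).

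The two remaining legs contribute $\pm i\int_0^\eta J(v)\,dv$, where $J(v)=\int\rho_\eta(s)F(b+s+iv)\,ds$ and $b\in\{-\eta,t\}$. Integrations by parts give
$$\int_0^\eta J(v)\,dv=\eta J(\eta)-\frac{\eta^2}2J'(\eta)+\int_0^\eta\frac{v^2}2J''(v)\,dv,$$
$$J^{(j)}(v)=(-i)^j\int\rho_\eta^{(j)}(s)F(b+s+iv)\,ds .$$
Since $\|\rho_\eta^{(j)}\|_{L^1}\le C\eta^{-j}$ for $j\le2$, each of the three terms is the integral of $F$ against a measure satisfying both bounds. This proves (14).

*Step 3: the spectral shift.* Let $\xi(\lambda)$ be the number of eigenvalues of $W$ in $(-\infty,\lambda]$ minus the corresponding number for $W+yy^*$. By interlacing, $\xi\in\{0,1\}$, and $\xi=0$ on $(-\infty,0)$. Hence
$$\phi(x)-\mathrm{Tr}\,\psi_t(W)=\int\psi_t'\,\xi=-\int\chi\,\xi .$$
Since $Q(z)=\det(W+yy^*-z)/\det(W-z)$, the real number $Q(\lambda)$ has sign $(-1)^{\xi(\lambda)}$ for all but finitely many real $\lambda$. At those points, $\mathrm{Im}\log Q(\lambda+iv_0)$ lies in $[0,\pi]$ and tends to $\pi\xi(\lambda)$ as $v_0\downarrow0$.

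Apply (14) to $F(z)=\log Q(z+iv_0)$, take imaginary parts and let $v_0\downarrow0$. Dominated convergence applies on the right-hand side, by the last bound in (14) and because $v/|z|\le|Q(z)|\le1+\|y\|^2/v$. We get
$$\phi(x)=\mathrm{Tr}\,\psi_t(W)-\frac1\pi\,\mathrm{Im}\int\log Q\,d\omega .$$
Define $\bar\phi$ by the same formula with $Q_0$ in place of $Q$. The first claim follows from (13) and (14). The second follows in the same way, after the Cauchy–Schwarz inequality with respect to $|\omega|$. $\square$

### 6.2. Two Gaussian lemmas

**Lemma 2.** *Let $c_0,\dots,c_d$ be real numbers and let $F(Z)=\max_{0\le k\le d}(\|Z\|_{(2,k)}^2-c_k)$. For every $q\times n$ matrix $B$,*
$$\mathbb EF(B+G)\le\mathbb EF(G)+3\|B\|^2 .$$

**Proof.** By transposition we may assume $q\le n$. Let $G'$ be an independent copy of $G$, with polar decomposition $G'=HV$, where $H=(G'G'^*)^{1/2}$. The matrix $V$ is uniform among the matrices with orthonormal rows and is independent of $H$, and $\mathbb EH=\gamma I$ for some $\gamma>0$.

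We have $\mathbb E\,\mathrm{Tr}H^2=nq$ and $\mathbb E\,\mathrm{Tr}H^4=nq(n+q+1)\le3n^2q$. Hölder's inequality gives $(nq)^3\le(\gamma q)^2\cdot3n^2q$, so $\gamma^2\ge n/3$.

Let $\Theta=(BB^*)^{1/2}$. The function $F$ is convex and orthogonally invariant, and $\mathbb E[G'\mid V]=\gamma V$. By Jensen's inequality,
$$\mathbb EF(B+G)=\mathbb EF(\Theta V+G)\le\mathbb EF(\gamma^{-1}\Theta G'+G)=\mathbb EF\big((I+\gamma^{-2}\Theta^2)^{1/2}G\big).$$
The last matrix has Gram matrix $G^*G+\gamma^{-2}G^*\Theta^2G$. Its squared $(2,k)$-norm is therefore at most $\|G\|_{(2,k)}^2+\gamma^{-2}\|\Theta G\|^2$. We conclude with $\mathbb E\|\Theta G\|^2=n\|B\|^2$. $\square$

**Lemma 3.** *We have $\mathbb E\max_{k\le d}\big|\,\|G\|_{(2,k)}^2-S_k^2\,\big|\le C\sqrt{nq}$.*

**Proof.** Let $T_k=\|G\|_{(2,k)}^2-\mathbb E\|G\|_{(2,k)}^2$, with $T_0=0$. For $l<k$, the function $T_k-T_l$ of $G$ is locally Lipschitz. Almost everywhere, its gradient has squared norm $4\sum_{l<j\le k}\sigma_j^2(G)\le4(k-l)\sigma_1^2(G)$.

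The Maurey–Pisier inequality [11] states that $\mathbb E|f(G)-\mathbb Ef(G)|^4\le C\,\mathbb E\|\nabla f(G)\|^4$. It gives $\mathbb E\sigma_1^4(G)\le CN^2$, and then $\mathbb E|T_k-T_l|^4\le C(k-l)^2N^2$. Each $T_k$ is a sum of increments over dyadic intervals, with at most one interval of each length. Hence
$$\mathbb E\max_k|T_k|\le C\sum_{j\ge0:\,2^j\le d}(d/2^j)^{1/4}\sqrt{2^jN}\le C\sqrt{dN}=C\sqrt{nq}.$$
We conclude with (5). $\square$

### 6.3. Proof of Theorem 1

The Gaussian statement follows from Lemma 2, applied to $U^*B$ with $c_0=0$ and $c_k=S_k^2$, and from Lemma 3.

In the general case, let $\eta=\delta N/6$ and let $\mathcal T$ be the set of multiples of $\eta$ in $[0,6N]$. Then $|\mathcal T|\le C/\delta$, and $3k\eta\le\delta S_k^2$ by (5). Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of $E$, and set
$$Z_i=U^*B+\sum_{j\le i}u_je_j^*+\sum_{j>i}u_jg_j^* .$$
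The matrix $Z=Z_m$ has the same singular values as $B+PE$, and $Z_0$ is distributed as $U^*B+G$.

*Step 1: replacement.* Fix $t\in\mathcal T$ and let $V_i=\mathbb E[\mathrm{Tr}\,\psi_t(Z_i^*Z_i)\mid\mathcal F_i]$. If $h_i=0$, then $V_i=V_{i-1}$. Otherwise, put
$$Z'=Z_i-u_ie_i^*,\qquad W=Z'^*(I-u_iu_i^*/h_i)Z',\qquad a=Z'^*u_i/\sqrt{h_i}.$$
For every $x\in\mathbb R^n$,
$$(Z'+u_ix^*)^*(Z'+u_ix^*)=W+(a+\sqrt{h_i}\,x)(a+\sqrt{h_i}\,x)^* .$$
In the notation of Lemma 1, we thus have $V_i-V_{i-1}=\mathbb E[\phi(e_i)-\phi(g_i)\mid\mathcal F_i]$. Conditionally on $\mathcal F_{i-1}$ and $(g_j)_{j>i}$, the pair $(W,a)$ is fixed and both $e_i$ and $g_i$ satisfy (6). Lemma 1 gives
$$\big|\mathbb E[V_i-V_{i-1}\mid\mathcal F_{i-1}]\big|\le C\kappa h_i/\delta,\qquad\mathbb E(V_i-V_{i-1})^2\le C\kappa h_iN/\delta .$$
So $V_m-V_0$ is the sum of a term bounded almost surely by $C\kappa q/\delta$ and of a martingale with second moment at most $C\kappa qN/\delta$. We bound the maximum of the $|\mathcal T|$ martingales by the square root of the sum of their squares, and get
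$$\mathbb E\max_{t\in\mathcal T}|V_m-V_0|\le C\big(\kappa q+\sqrt{\kappa qN}\big)/\delta\le C(n+\kappa q)/\delta . \tag{15}$$

*Step 2: passing to increasing functions.* Let $f_t(\lambda)=\int(\lambda-t-s)_+\rho_\eta(s)\,ds$. Then $f_t(\lambda)-\psi_t(\lambda)-\lambda$ does not depend on $\lambda$, and
$$(\lambda-t-\eta)_+\le f_t(\lambda)\le(\lambda-t)_+ .$$
Next,
$$\|Z\|^2-\mathbb E\|Z_0\|^2=2\langle B,E\rangle+\sum_ih_i(\|e_i\|^2-n)+2\sum_{j<i}P_{ij}\langle e_i,e_j\rangle .$$
By the orthogonality of martingale differences, the three terms have second moments at most $4\|B\|^2$, $\kappa nq$ and $2nq$. Define
$$D=\max_{t\in\mathcal T}\big|\mathrm{Tr}f_t(Z^*Z)-\mathbb E\,\mathrm{Tr}f_t(Z_0^*Z_0)\big| .$$
Using (15) and $2\|B\|\le1+\|B\|^2$, we obtain
$$\mathbb ED\le\|B\|^2+C(n+\kappa q)/\delta . \tag{16}$$

*Step 3: the upper bound.* Let $\lambda_k=\sigma_k^2(G)$. We have $\mathbb E\lambda_k\le5N$, and $\mathrm{Var}\,\lambda_k\le4\mathbb E\lambda_k\le20N$ by the Poincaré inequality. Choose $t\in\mathcal T$ with $\eta\le t-\mathbb E\lambda_k\le2\eta$.

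Summing the inequalities $(\lambda_j-t)_+\le(\lambda_j-\lambda_k)_++(\lambda_k-t)_+$ over $j\le d$ gives
$$kt+\mathrm{Tr}(G^*G-t)_+\le\|G\|_{(2,k)}^2+k(t-\lambda_k)+d(\lambda_k-t)_+ .$$
Since $(\lambda_k-t)_+\le(\lambda_k-\mathbb E\lambda_k)^2/(4\eta)$, the right-hand side has expectation at most $S_k^2+1+2k\eta+30d/\delta$.

Lemma 2 with $c_j=jt$ gives $\mathbb E\,\mathrm{Tr}f_t(Z_0^*Z_0)\le\mathbb E\,\mathrm{Tr}(G^*G-t)_++3\|B\|^2$. Therefore
$$\|Z\|_{(2,k)}^2\le k(t+\eta)+\mathrm{Tr}f_t(Z^*Z)\le S_k^2+3k\eta+1+30d/\delta+3\|B\|^2+D .$$
This holds for all $k$ simultaneously, and (7) follows from (16).

*Step 4: the lower bound.* Take $B=0$ and $\lambda=\sigma_k^2(Z)$. If $\lambda>4N$, then $\|Z\|_{(2,k)}^2\ge S_k^2$ by (5). Otherwise choose $t\in\mathcal T\cap[\lambda,\lambda+\eta]$. For every fixed $t$ we have $\mathbb E\,\mathrm{Tr}f_t(G^*G)\ge S_k^2-k(t+\eta)$. Hence
$$\|Z\|_{(2,k)}^2=k\lambda+\mathrm{Tr}(Z^*Z-\lambda)_+\ge k(t-\eta)+\mathrm{Tr}f_t(Z^*Z)\ge S_k^2-2k\eta-D .$$
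This proves (8). $\square$

### 6.4. Proof of Theorems 2 and 3

**Lemma 4.** *Assume (9), and assume that the entries of $E$ are centered, uncorrelated and of variance one. Let $\delta=(K-1)/4$, and let $\Upsilon$ be such that*
$$\mathbb E\,\Xi_\delta(B)\le8\|B\|^2+\Upsilon\ \text{ for all }B=PB,\qquad\frac qm\,\mathbb E\big((1-\delta)nm-\|E\|^2\big)_+\le\Upsilon . \tag{17}$$
*Then $\mathbb E\|X\widehat A-XA\|^2\le C(\mathcal B_r+\Upsilon)/(K-1)$ for all $1\le r\le r_{\max}$.*

**Proof.** Put $w_k=\mathrm{pen}'(k)/(1+\mathrm{pen}'(k)/(nm))$. Then $\mathrm{Crit}'(k)=nm\|Y-X\widehat A_k\|^2/(nm-w_k)$, and (9) gives $w_k\ge KS_k^2$. Fix $r$ and set
$$B=XA-(XA)_r,\qquad\Delta=X\widehat A-(XA)_r,\qquad T=\|B+E\|^2,\qquad s=\frac T{nm-w_r}.$$
We have $\|Y-X\widehat A_r\|^2\le\|Y-(XA)_r\|^2=T$. So $\mathrm{Crit}'(\hat r)\le\mathrm{Crit}'(r)$ implies
$$\|B+E-\Delta\|^2\le T+s(w_r-w_{\hat r}). \tag{18}$$
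The matrix $\Delta$ has rank at most $\hat r+r$, and $P\Delta=\Delta$. With $\Gamma=\|B+PE\|_{(2,\hat r+r)}$, expanding (18) gives $\|\Delta\|^2+sw_{\hat r}\le2\Gamma\|\Delta\|+sw_r$. Consequently
$$sw_{\hat r}\le\Gamma^2+sw_r,\qquad\|\Delta\|^2\le4\Gamma^2+2sw_r . \tag{19}$$
The squared Ky-Fan norm is subadditive in its index, so
$$\Gamma^2\le(1+\delta)(S_{\hat r}^2+S_r^2)+2\,\Xi_\delta(B). \tag{20}$$
Since $K(1-\delta)\ge1+2\delta$ and $KS_{\hat r}^2\le2nq$, we also have
$$sw_{\hat r}\ge(1+2\delta)S_{\hat r}^2-2nq(1-\delta-s)_+ .$$
Combining this with (20) and the first part of (19), we find
$$\delta S_{\hat r}^2\le sw_r+2S_r^2+2\,\Xi_\delta(B)+2nq(1-\delta-s)_+ . \tag{21}$$

We now take expectations. First, $\mathbb E[sw_r]=\mathrm{pen}'(r)(1+b_r^2/(nm))\le\mathcal B_r$, and $1/2\le S_r^2\le\mathcal B_r$. Next,
$$nm\,s\ge T\ge\|E\|^2-\langle B,E\rangle^2/\|B\|^2,$$
where the last ratio has mean one, and is omitted if $B=0$. Hence $nq\,\mathbb E(1-\delta-s)_+\le\Upsilon+1$.

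Now (21) gives $\mathbb ES_{\hat r}^2\le C(\mathcal B_r+\Upsilon)/\delta$. We conclude with (20), the second part of (19), and $\|X\widehat A-XA\|^2\le2\|\Delta\|^2+2b_r^2$. $\square$

Under $(\mathrm M_\kappa)$ we have $\mathrm{Var}\|E\|^2\le\kappa nm$, so the second quantity in (17) is at most $\sqrt{\kappa nq}$. By Theorem 1, (17) holds with $\Upsilon=C(n+\kappa q)/\delta$. For Gaussian errors it holds with $\Upsilon=C\sqrt{nq}\le C\mathcal B_r$. This proves Theorem 3.

For Theorem 2, inequality (18) holds with $s=1$ and $w_k=\mathrm{pen}_{\sigma^2}(k)$. The same argument applies, and the last term of (21) vanishes. $\square$

### 6.5. Proof of Corollary 1

By (5), $\mathcal B_r\le(b_r^2+8rN)/(1-\alpha)$. Also $b_r^2\le\mathcal R_r:=\mathbb E\|X\widehat A_r-XA\|^2$. It remains to compare $rN$ with $\mathcal R_r$.

Write $M=XA$ and $\widehat M=(M+PE)_r$. We have
$$2\langle\widehat M,M+PE\rangle-\|\widehat M\|^2=\|M+PE\|_{(2,r)}^2,\qquad2\langle\widehat M,M\rangle-\|\widehat M\|^2\le\|M\|_{(2,r)}^2 .$$
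Project $M+PE$ onto $r$ leading left singular vectors of $M$, chosen in the range of $X$, or onto $r$ leading right singular vectors. This shows that $\mathbb E\|M+PE\|_{(2,r)}^2\ge\|M\|_{(2,r)}^2+rN$. Hence
$$rN\le2\,\mathbb E\langle\widehat M,PE\rangle=2\,\mathbb E\langle\widehat M-M_r,PE\rangle .$$
The matrix $\widehat M-M_r$ has rank at most $2r$ and norm at most $2\|\widehat M-M\|$. By Cauchy–Schwarz and (7) with $\delta=1$,
$$(rN)^2\le C\,\mathcal R_r\,(rN+\kappa q).$$
It follows that $rN\le C\mathcal R_r+\kappa q$ and $rN\le C\kappa\mathcal R_r$. In particular, $n+\kappa q\le C\kappa^2\mathcal R^*$. All the claims now follow from Theorem 3. $\square$

### 6.6. Proof of Propositions 1 and 2

By (5), $S_k^2\le S_r^2/2$ whenever $k\le r/16$. For the penalty $\mathrm{pen}'_K$, put $s=\|Y-X\widehat A_r\|^2/(nm-KS_r^2)$. Then $\mathrm{Crit}'(k)>\mathrm{Crit}'(r)$ is equivalent to
$$\|PY\|_{(2,r)}^2-\|PY\|_{(2,k)}^2>sK(S_r^2-S_k^2). \tag{22}$$

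*Proposition 1.* Let $r=r_{\max}$, $\delta=(1-K)/10$ and $F_k=\|PE\|_{(2,k)}^2$. By Theorem 1 and the inequalities of Markov and Chebyshev, outside an event of probability at most $C\kappa/(\delta^2r)$ we have
$$\|E\|^2\le(1+\delta)nm,\qquad\max_{k\le r}|F_k-S_k^2|\le2\delta S_r^2 .$$
Then $F_r\ge(1+\delta)KS_r^2$, so $s\le1+\delta$ and $sK\le1-9\delta$. For $k\le r/16$, we have $F_r-F_k\ge(1-8\delta)(S_r^2-S_k^2)$. Thus (22) holds, and $k$ is not selected. $\square$

*Proposition 2.* Let $\varepsilon=K-1$ and $r=d$. Draw $A$ at random so that $XA=\sqrt{L\varepsilon}\,UG'$, where $G'$ is standard Gaussian and independent of $E$, and $L$ is a universal constant chosen below. Then $U^*Y=\sqrt{1+L\varepsilon}\,G$ with $G$ standard Gaussian. Put $F_k=\|G\|_{(2,k)}^2$.

We have $\sqrt{nq}\ge1/\varepsilon$. By Lemma 3 and Chebyshev's inequality, there is a universal $C_1$, not depending on $L$, such that with probability at least $1/2$,
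$$\max_k|F_k-S_k^2|\le C_1\varepsilon nq,\qquad\|Y-PY\|^2\le(1+C_1\varepsilon)\,n(m-q).$$
On this event, $s\le(1+C_1\varepsilon)(m-q)/(m-Kq)\le(1+C_1\varepsilon)(1+\varepsilon)$. For $k\le d/16$ we have $S_d^2-S_k^2\ge nq/4$, so the left-hand side of (22) is at least
$$(1+L\varepsilon)(1-8C_1\varepsilon)(S_d^2-S_k^2).$$
With $L=9C_1+3$ and $\varepsilon$ small enough, (22) holds. Thus $\hat r>d/16$ and $\|X\widehat A\|^2\ge F_d/16\ge nq/64$.

Averaging over $A$ and $E$, we obtain for small $\varepsilon$
$$\mathbb E\|X\widehat A-XA\|^2\ge\tfrac12\mathbb E\|X\widehat A\|^2-L\varepsilon nq\ge nq/512 .$$
The average of $\|XA\|^2+N$ is at most $(L+1)\varepsilon nq$. Some value of $A$ therefore satisfies the claim. $\square$

### 6.7. Proof of Theorem 4

**(b) implies (a).** It suffices to check (17) with $\Upsilon=O(N)$. In this proof, the constants in $O(\cdot)$ depend only on $K$ and $\mu$.

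Let $\zeta$ have law $\mu$, and put $\gamma=\delta/19$ and $\theta=\gamma^2$. Choose $x_0\ge1$ with $\mathbb E[\zeta^2\mathbf 1_{|\zeta|>x_0}]\le\theta/16$. The sum $\sum_{i,j}E_{ij}^2\mathbf 1_{|E_{ij}|\le x_0}$ has mean at least $(1-\delta)nm$ and variance at most $x_0^2nm$. This gives the second condition in (17).

Let $x_N=\max(x_0,N^{1/3})$. Split each entry of $E$ according to whether its modulus lies in $[0,x_0]$, $(x_0,x_N]$ or $(x_N,\infty)$, and center the three parts. This gives $E=E^{(1)}+E^{(2)}+E^{(3)}$, with entry variances
$$v_1\in[1/2,1],\qquad v_2\le\theta/16,\qquad v_3=O(N^{-2/3}).$$
For $l=2,3$, set $\Theta_l=\mathrm{Tr}(E^{(l)*}PE^{(l)}-\theta N)_+$. By (5), $\|PE^{(l)}\|_{(2,k)}^2\le2\theta S_k^2+\Theta_l$. Hence
$$\|B+PE\|_{(2,k)}^2\le(1+\gamma)\|B+PE^{(1)}\|_{(2,k)}^2+16\gamma S_k^2+\frac4\gamma(\Theta_2+\Theta_3).$$
Apply (7), with parameter $\gamma$, to $E^{(1)}/\sqrt{v_1}$ and $B/\sqrt{v_1}$; here $\kappa=O(1)$. Since $(1+\gamma)^2+16\gamma\le1+\delta$, it remains to show that $\mathbb E\Theta_l=O(N)$. We may assume $N$ large, because $\mathbb E\Theta_l\le nq$.

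*The term $\Theta_2$.* We use the edge universality bound of [4, Section 2.2]. Let $H$ be a sum of independent centered self-adjoint $D\times D$ matrices of operator norm at most $R$, and let $H'$ be the centered Gaussian matrix with the same covariance. Put $\nu^2=\sigma_1(\mathbb EH^2)$ and $\nu_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E|\langle x,Hy\rangle|^2$. Then, with probability at least $1-De^{-t}$,
$$\lambda_{\max}(H)\le\mathbb E\lambda_{\max}(H')+C\big(\nu_*t^{1/2}+R^{1/3}\nu^{2/3}t^{2/3}+Rt\big).$$

Apply this to the symmetric dilation of $U^*E^{(2)}$, written as a sum over the entries of $E^{(2)}$. We have $D=n+q$, $R\le2x_N$, $\nu^2\le N$, $\nu_*\le2$ and $\mathbb E\lambda_{\max}(H')\le2\sqrt{v_2N}\le\sqrt{\theta N}/2$. For $t=N^{1/20}$ the error term is $o(\sqrt N)$, so $\mathbb P(\Theta_2>0)\le2N\exp(-N^{1/20})$.

Each entry of $U^*E^{(2)}$ has fourth moment at most $3+16x_N^4$. Thus $\mathbb E\Theta_2^2\le\mathbb E\|U^*E^{(2)}\|^4$ is bounded by a polynomial in $N$. By Cauchy–Schwarz, $\mathbb E\Theta_2=O(1)$.

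*The term $\Theta_3$.* Write $E^{(3)*}PE^{(3)}=\Lambda+\Omega$, where $\Lambda$ is diagonal with $\Lambda_{jj}=\sum_ih_iz_{ij}$ and $z_{ij}=(E^{(3)}_{ij})^2$. The trace of the positive part is subadditive, so
$$\Theta_3\le\sum_{j\le n}(\Lambda_{jj}-\theta N/2)_++\|\Omega\|^2/(2\theta N).$$
By independence and $\|P\|^2=q$, each entry of $\Omega$ has second moment at most $2qv_3^2$. The last term therefore has expectation $O(N^{2/3})$.

By (b), $\mathbb P(z_{ij}>x)=O(x^{-2})$. The terms with $z_{ij}>N$ thus contribute $O(q/N)$ to $\mathbb E\Lambda_{jj}$. Let $\Lambda'$ be the sum of the other terms of $\Lambda_{jj}$, and let $m_l=\sum_ih_i^l\,\mathbb E[z_{ij}^l\mathbf 1_{z_{ij}\le N}]$. Then $m_1=O(N^{1/3})$, $m_2=O(N\log N)$ and $m_3=O(N^2)$, so
$$\mathbb E\Lambda'^3\le m_1^3+3m_1m_2+m_3=O(N^2).$$
Since $(x-a)_+\le x^3/a^2$ for $x\ge0$ and $a>0$, we get $\mathbb E(\Lambda_{jj}-\theta N/2)_+=O(1)$. Hence $\mathbb E\Theta_3=O(N)$.

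Lemma 4 now gives the last claim of the theorem. Statement (a) follows because $N\le2\mathcal B_r$.

**(a) implies (b).** We use the classical fact that large entries create large singular values; see [12]. If (b) fails, there is a sequence $x\to\infty$ along which $x^4\mathbb P(|\zeta|>x)\to\infty$. Fix an integer $j\ge1$, and take
$$n=\lfloor x^2/20\rfloor,\qquad X=I_n,\qquad A=0,\qquad r_{\max}=j,\qquad\mathrm{pen}'=\mathrm{pen}'_K .$$
Condition (9) holds for $n$ large.

Since $n^2\mathbb P(|\zeta|>x)\to\infty$, with probability tending to one each of $j$ disjoint blocks of $\lfloor n/j\rfloor$ rows contains an entry of modulus larger than $x$. In that case $\|E\|_{(2,j)}^2\ge20jn$. Moreover,
$$\|E\|^2-\|\widehat A\|^2\le\mathrm{Crit}'(\hat r)\le\mathrm{Crit}'(j)\le\|E\|^2-\|E\|_{(2,j)}^2+\frac{\|E\|^2}{n^2}\,\mathrm{pen}'_K(j).$$
Now $\|E\|^2/n^2\to1$ in probability and $\mathrm{pen}'_K(j)\le(8+o(1))jn$. So $\|\widehat A\|^2\ge10jn$ with probability tending to one, while $\mathcal B_1\le(8+o(1))n$. As $j$ is arbitrary, (a) fails. $\square$

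### 6.8. Proof of Proposition 3

Let $A'$ have i.i.d. entries, equal to each of $\pm2\sqrt{C_0n}$ with probability $\lambda/(2n^2)$ and to $0$ otherwise. Take $G$ independent of $A'$, and set
$$\sigma^2=1+4C_0\lambda/n\le5C_0,\qquad E=(A'+G)/\sigma .$$
The entries of $E$ are symmetric, have variance one and satisfy the stated moment bound. When $A=0$, we observe $Y=A'+G$.

Let $J$ be the number of nonzero entries of $A'$. If $1\le J\le r_0$, then $1\le\mathrm{rank}(A')\le J$. The hypothesis on $\widetilde A$, applied conditionally on $A'$, gives
$$\mathbb E\big[\|\widetilde A\|^2\mid A'\big]^{1/2}\ge\|A'\|-\sqrt{C_0nJ}=\sqrt{C_0nJ}.$$
Finally, $\mathbb E[J\mathbf 1_{J\le r_0}]\ge\mathbb EJ-\mathbb E[J(J-1)]/r_0\ge\lambda/2$. Hence $\mathbb E\|\widetilde A\|^2\ge C_0n\lambda/2\ge\lambda n\sigma^2/10$. $\square$
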